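# Mixed Differential Privacy Is Free Exactly When Memorization Is Negligible

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a vanishing fraction of public data removes the cost of differential privacy (DP). Consider any model with bounded outputs, trained with Lipschitz losses on $n$ private examples. Its Rademacher complexity $\mathfrak R_n$ is the order of the non-private excess risk. Let $\gamma(n)$ be the largest margin at which it can fit every labeling of some $n$ points. We prove that a private learner with $o(n)$ public examples can match the test risk of non-private training on every distribution, up to $o(\mathfrak R_n)$, **if and only if** $\gamma(n)=o(\mathfrak R_n)$. When the condition holds, a new algorithm, *TreeMix*, achieves this under pure DP with $\epsilon\to0$. When it fails, no fixed $\epsilon<\infty$ and $\delta<1$ suffice. For linear classifiers on pre-trained features, privacy is free exactly when the feature set contains no infinite family of uniformly separated points.

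## 1. Introduction

A privately trained model is judged against its *paragon*, the same model trained without privacy. Golatkar et al. [1] showed that a few labeled public examples narrow the gap between the two in visual classification, a setting they call mixed differential privacy (MixDP). For convex losses in fixed dimension with a strongly convex risk, they argue that the cost of privacy vanishes even when the public fraction of the data tends to zero. They also identify an opposing force: isolated points in representation space are hard to protect, yet they matter for accuracy.

*For which models can a negligible amount of public data close the gap to the paragon?*

We answer this for every model with bounded outputs, with no assumption of convexity or finite dimension. The answer compares two ways of fitting noise. The Rademacher complexity $\mathfrak R_n$ measures how well the model correlates with random labels on average. The memorization margin $\gamma(n)$ measures how well it can fit each label individually. The gap can be closed exactly when the second is negligible next to the first.

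Bounds on rates cannot settle this question, for two reasons. First, a learner with the optimal rate may still have twice the excess risk of the paragon. Even a nearly minimal training loss does not give nearly the same test risk. Second, the boundary is finer than a logarithmic factor: we exhibit two models on opposite sides of it whose fat-shattering dimensions agree up to constants.

Our contributions are: **(1)** a necessary and sufficient condition for privacy to be free in MixDP (Theorem 4); **(2)** the TreeMix algorithm, with a finite-sample comparison to the paragon's actual test risk, with leading constant one, on every distribution (Theorem 2); **(3)** a geometric form of the condition for linear classifiers (Corollary 6); **(4)** improved rates when the public data is unlabeled (Corollary 7).

## 2. Related Work

**Covers from public data.** Beimel, Nissim and Stemmer [4] and Alon, Bassily and Moran [5] build a finite cover of a VC class from public inputs and select from it privately. Hopkins et al. [6] extend this to general losses. Block et al. [8] give oracle-efficient learners with polynomially larger sample sizes. Blanchard, Shetty and Rakhlin [10] characterize private learnability under constraints on the distribution.

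The closest result to ours is by Ullah et al. [7]. For real-valued models they obtain excess risk
$$\tilde O\Big(\mathfrak R_n+\inf_{t}\big[t+\mathrm{fat}_t/(\epsilon n)\big]\Big),$$
where $\mathrm{fat}_t$ is the fat-shattering dimension [12]. These results bound the excess risk, and none compares test risk with the paragon's.

**Limits of public data.** In worst-case convex optimization, mixing does essentially no better than the better of public-only and fully private training [7, 9]. Feldman [3] shows that long tails can make label memorization necessary, and hence privacy costly. Roth [11] derives lower bounds for query release from fat-shattering. Our basic lower bound uses Feldman's idea that a label seen once cannot be used privately. Our upper bound shows that this is the only obstruction.

**Multiscale selection.** TreeMix applies the exponential mechanism [13] along a tree. The resulting law is McFadden's nested logit [14]. Trees of covers are used for chaining in online learning [15], and shrinking the feasible set to reduce privacy noise is the localization of [16]. Using public data to guide clipping is one of the ideas in AdaMix [1].

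**Analysis.** The link between the generalization gap of a Gibbs posterior and its variance is familiar from Watanabe [17]. We use a nested version of it to show that down-weighted examples behave like a hold-out set. Our entropy estimate uses the halving argument of Alon, Hanneke, Holzman and Moran [18]; Rudelson and Vershynin [19] prove related estimates.

## 3. Method

**Notation.** A model is a family of maps $f_w:\mathcal X\to[-1,1]^C$, $w\in\mathcal W$, not all equal. A datum is a pair $z=(x,\phi)$, where $\phi$ is the loss with the label filled in, and $\ell(w,z)=\phi(f_w(x))$. We allow every $\phi$ that is 1-Lipschitz in $\|\cdot\|_\infty$. Examples are the absolute loss, the hinge and ramp losses, and half the softmax cross-entropy. Additive constants play no role, so we take $|\phi|\le2$.

The learner receives a private set $D_{\rm pri}$ of $n$ examples and $N_{\rm pub}$ public examples, all i.i.d. from $\mathcal D$, and returns $\hat w\in\mathcal W$. We write $\mathcal R$ for the risk and $\hat{\mathcal R}$ for the average loss on $D_{\rm pri}$.

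The *paragon* $w^\circ$ is a minimizer of $\hat{\mathcal R}$, chosen by any fixed rule that sees only $D_{\rm pri}$. We assume that minimizers exist. Its generalization gap is
$$\mathrm{Gen}=\mathbb E[\mathcal R(w^\circ)-\hat{\mathcal R}(w^\circ)]\ge0 .$$
We suppress measurability questions. They do not arise for finitely supported $\mathcal D$, and our lower bounds use only such distributions. The symbol $\lesssim$ hides absolute constants.

**Two complexities.** A *coordinate* is a pair $\omega=(x,c)$, and $f_w(\omega)$ is the $c$-th entry of $f_w(x)$. With independent uniform signs $\sigma_i$, let
$$\mathfrak R_j=\sup_{\omega_1,\dots,\omega_j}\mathbb E\sup_w\frac1j\sum_{i=1}^j\sigma_if_w(\omega_i).$$
For fixed $C$, both the non-private minimax excess risk and the paragon's worst-case excess risk are of order $\mathfrak R_n$ (Lemma 10).

Coordinates $\omega_1,\dots,\omega_j$ are *shattered with margin $t$* if there are levels $b_i$ such that, for every $\sigma\in\{\pm1\}^j$, some $w$ satisfies
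$$\sigma_i(f_w(\omega_i)-b_i)\ge t\quad\text{for all }i.$$
The *memorization margin* $\gamma(j)$ is the supremum of such $t\ge0$ over all choices of $j$ coordinates. It is the inverse of the fat-shattering dimension. After recentering each coordinate and rescaling the model, we may assume $\gamma(1)=1$.

### 3.1. Differential privacy

Two private sets are neighbors if they differ in one entry. A learner is $(\epsilon,\delta)$-DP [2] if, for every fixed public set, its output laws $P,Q$ on neighbors satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. Define
$$\mathrm{Gap}_n=\sup_{\mathcal D}\big(\mathbb E\,\mathcal R(\hat w)-\mathbb E\,\mathcal R(w^\circ)\big).$$

**Definition.** A sequence of learners *matches the paragon* if $N_{\rm pub}=o(n)$ and $\mathrm{Gap}_n\le o(\mathfrak R_n)$.

### 3.2. TreeMix

We split the public data into $m$ inputs $X_{\rm pub}$, whose labels are not used, and a labeled set $D_{\rm val}$ of size $s$.

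**Public tree.** Put $\tau_l=2^{-l}$. For a finite list $X$ of inputs, let $N_l(X)$ be the least number of parts in a partition of $\mathcal W$ such that
$$\|f_w(x)-f_{w'}(x)\|_\infty\le2\tau_l$$
whenever $x\in X$ and $w,w'$ share a part.

Fix a depth $L\ge0$, and take such a minimal partition for $X_{\rm pub}$ at each $l=1,\dots,L$. The root of the tree is $\mathcal W$. The children of a node at depth $l-1$ are its nonempty intersections with the parts at level $l$. Each node $u$ has a representative $w_u\in u$. The leaf containing $w$ is denoted $v(w)$.

**Clipping along the tree.** Weights in one node nearly agree on public inputs, but they may disagree on a private outlier. We enforce agreement everywhere by clipping. Set $g_{\rm root}=f_{w_{\rm root}}$. For a node $u'$ at depth $l$ with parent $u$, set
$$g_{u'}=g_u+\operatorname{clip}_{18\tau_l}(f_{w_{u'}}-g_u),$$
where $\operatorname{clip}_r$ truncates each entry to $[-r,r]$. All $g_u$ take values in $[-1,1]^C$.

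The surrogate loss of a leaf is $h_v(z)=\phi(g_v(x))$. If leaves $v,v'$ lie below a node $u$ of depth $l-1$, then for all $z=(x,\phi)$,
$$\|g_v(x)-g_u(x)\|_\infty\le36\tau_l,\qquad |h_v(z)-h_{v'}(z)|\le72\tau_l.\tag{1}$$

**Temperatures.** By (1), finer decisions need less noise. Define
$$\hat H_l=1+\log N_l(X_{\rm pub}),\qquad B=\sum_{l=1}^L\sqrt{\tau_l\hat H_l},\qquad T_l=\frac{144B}{\epsilon}\sqrt{\frac{\tau_l}{\hat H_l}} .$$
The temperatures $T_l$ decrease with $l$.

**Down-weighted public labels.** Privacy forces us to choose among near-minimizers of the training loss, and their test risks may differ. We steer this choice with $D_{\rm val}$. At full weight these examples would be overfitted like the rest, so we give them a small weight $\lambda$.

> **Algorithm 1 (TreeMix).**
> 1. Build the tree and the surrogate losses from $X_{\rm pub}$.
> 2. Score each leaf by $J(v)=\sum_{z\in D_{\rm pri}}h_v(z)+\lambda\sum_{z\in D_{\rm val}}h_v(z)$.
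> 3. For $l=L,\dots,1$, score each node $u$ of depth $l-1$ by $J(u)=-T_l\log\sum_{u'\text{ child of }u}e^{-J(u')/T_l}$.
> 4. Walk down from the root, moving from $u$ to its child $u'$ at depth $l$ with probability $e^{(J(u)-J(u'))/T_l}$.
> 5. On reaching a leaf $\hat v$, return $\hat w=w_{\hat v}$.

**Proposition 1.** *TreeMix is $(\epsilon,0)$-DP.*

**Comparison with the paragon.** Let $X_{2m}$ consist of $2m$ independent inputs from $\mathcal D$, and put
$$H_l=1+\mathbb E\log N_l(X_{2m}),\qquad \xi=\tau_L+\frac1m\Big(\sum_{l=1}^L\sqrt{\tau_lH_l}\Big)^2 .$$

**Theorem 2 (Test risk relative to the paragon).** *Let $\epsilon\le1$, $1\le m\le\epsilon n$, $1\le s\le n$ and $0<\lambda\le1/16$. For every model and every $\mathcal D$,*
$$\mathbb E\,\mathcal R(\hat w)\le\mathbb E\,\mathcal R(w^\circ)+16\lambda\,\mathrm{Gen}+900\,\frac{n}{\lambda s}\,\xi .$$
*If instead $s=0$, then $\mathbb E\,\hat{\mathcal R}(\hat w)\le\mathbb E\,\hat{\mathcal R}(w^\circ)+432\,\xi$.*

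The remainder $\xi$ is controlled by memorization alone. Define
$$\mathrm{Mem}(m)=\max_{1\le j\le m}\ \gamma(j)\,\frac jm\,\log^5\frac{em}{j}.$$

**Proposition 3.** *For a depth $L$ that depends only on $m$ and $\gamma(m)$, every $\mathcal D$ satisfies $\xi\lesssim\log^2(eC)\,\mathrm{Mem}(m)$.*

The logarithm in $\mathrm{Mem}$ involves only the ratio $m/j$. This is what makes an exact characterization possible.

## 4. Results

**Theorem 4 (When privacy is free).** *For every model, the following are equivalent.*

- *(a) $\gamma(n)=o(\mathfrak R_n)$.*
- *(b) TreeMix, suitably tuned, matches the paragon under $(\epsilon_n,0)$-DP with $\epsilon_n\to0$.*
- *(c) For some fixed $\epsilon<\infty$ and $\delta<1$, a sequence of $(\epsilon,\delta)$-DP learners matches the paragon.*

*If the set $\{f_w\}$ is convex, these are also equivalent to:*

- *(d) Statement (c) holds when only absolute losses $\phi(u)=|u_c-y|$ are allowed.*

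Thus the answer does not depend on the privacy level. By (d), it also holds within convex empirical risk minimization. The necessity of (a) has a simple finite-sample form.

**Proposition 5.** *Every $(\epsilon,\delta)$-DP learner satisfies*
$$\mathrm{Gap}_n\ge\gamma(n)\Big((1-\delta)e^{-1-\epsilon}-\frac{N_{\rm pub}}n\Big).$$

**Examples.** Since $\mathfrak R_n\ge1/(2\sqrt n)$, privacy is free whenever $\gamma(n)=o(n^{-1/2})$. The table applies Theorem 4 to standard scalar models with values in $[-1,1]$.

| Model | $\gamma(n)$ | $\mathfrak R_n$ | Free? |
|---|---|---|---|
| Finite pseudo-dimension, such as a fixed ReLU architecture | $0$ for large $n$ | $\Theta(n^{-1/2})$ | Yes |
| 1-Lipschitz functions on $[0,1]^2$ | $\Theta(n^{-1/2})$ | $\Omega(\sqrt{\log n/n})$ | Yes |
| Norm-bounded linear maps on the unit ball of $\ell_2$ | $n^{-1/2}$ | $n^{-1/2}$ | No |
| 1-Lipschitz functions on $[0,1]^3$ | $\Theta(n^{-1/3})$ | $\Theta(n^{-1/3})$ | No |

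The bound on $\mathfrak R_n$ in the second row follows from the matching theorem of Ajtai, Komlós and Tusnády [20], by Kantorovich duality and symmetrization. The second and third rows show that the order of the fat-shattering dimension does not decide the question.

**Isolated points.** For the last-layer classifiers used in [1], the condition becomes geometric.

**Corollary 6.** *Let $\mathcal X$ be a subset of a Hilbert space with $\sup_{x\in\mathcal X}\|x\|=1$, and let $f_w(x)=(\langle w_c,x\rangle)_{c\le C}$ with $\|w_c\|\le1$. Then (a)–(d) hold if and only if $\mathcal X$ contains no infinite set whose pairwise distances are bounded away from zero.*

**Size of the public set.** Suppose $\gamma(j)=O(j^{-1/p})$ with $1<p<2$. Then $\mathrm{Mem}(m)=O(m^{-1/p})$. For fixed $\epsilon\le1$, Theorem 2 matches the paragon once $m=s=o(n)$ grows faster than $n^{3p/(2p+2)}$. The public fraction can therefore be polynomially small.

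**Unlabeled public data.** The case $s=0$ improves the rates of [7].

**Corollary 7.** *With $\epsilon\le1$ and $1\le m\le\epsilon n$ unlabeled public inputs, TreeMix has expected excess risk*
$$\lesssim C\,\mathfrak R_n+\log^2(eC)\,\mathrm{Mem}(m).$$
*Conversely, let $K=N_{\rm pub}+(\epsilon+\delta)n\ge1$. Every $(\epsilon,\delta)$-DP learner has worst-case expected excess risk at least $\frac3{16}\max_{j\le K}\gamma(j)\,j/K$.*

For example, norm-bounded networks with scalar output have $\gamma(j)\le\mathfrak R_j=O(j^{-1/2})$. With $\lfloor\epsilon n\rfloor$ public inputs we obtain excess risk $O((\epsilon n)^{-1/2})$. The bound of [7] is of order $(\epsilon n)^{-1/3}$, however many public inputs are available.

## 5. Discussion

**Limitations.** TreeMix enumerates covers, so the result is statistical and does not give an efficient training method. The guarantees are in expectation and assume no shift between public and private data. The paragon is trained on the $n$ private examples and does not see the $o(n)$ public ones. The converse is worst-case over distributions and uses ramp or absolute losses. A particular distribution or loss can be easier, and we prove no converse for cross-entropy alone.

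**Conclusions.** The tension between long tails and privacy described in [1] accounts for the whole leading-order cost of privacy in MixDP. If memorization is a non-negligible part of a model's capacity, no private learner with a vanishing public fraction matches the paragon. Otherwise, TreeMix does.

## A. Differential privacy basics

Put $\rho=(1-\delta)e^{-\epsilon}$. The output laws of an $(\epsilon,\delta)$-DP learner on neighbors satisfy $Q(E)\ge e^{-\epsilon}(P(E)-\delta)$. Hence
$$\mathrm{TV}(P,Q)\le1-\rho\le\epsilon+\delta.\tag{2}$$

For the rest of this section, fix the tree. For any vector $J$ of leaf scores, let $\pi_J$ be the law of the leaf produced by Steps 3 and 4. Let $u_0,\dots,u_L$ be the random path, and write $h(z)=(h_v(z))_v$.

**Lemma 8 (Nested selection).**

1. *If $J'-J=\sum_k\beta_kh(z_k)$ with $\sum_k|\beta_k|\le2$, then $e^{-\epsilon}\pi_J\le\pi_{J'}\le e^\epsilon\pi_J$.*
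2. *$\langle\pi_J,J\rangle\le\min_vJ(v)+144B^2/\epsilon$.*
3. *For a vector $a$, let $Q_J(a)=-\frac{d}{dt}\langle\pi_{J+ta},a\rangle\big|_{t=0}$. For $J,J'$ as in part 1, $0\le Q_{J'}(a)\le e^\epsilon Q_J(a)$.*

*Proof.* 1. Let $u$ have depth $l-1$. By (1), the values of $J'-J$ on the leaves below $u$ lie in an interval of length $144\tau_l$. The operation in Step 3 is monotone and commutes with adding constants. So $J'-J$ lies in the same interval at $u$ and at its children. Each log transition probability out of $u$ therefore changes by at most $144\tau_l/T_l$. These bounds sum over $l$ to $\epsilon$.

2. Given $u_{l-1}$, the mean of $J(u_l)-J(u_{l-1})$ is $T_l$ times the entropy of the step. It is thus at most $T_l\hat H_l$. Also $J(u_0)\le\min_vJ(v)$, and $\sum_lT_l\hat H_l=144B^2/\epsilon$.

3. Consider the martingale $Y_l=\mathbb E_{\pi_J}[a(u_L)\mid u_l]$. By induction from the leaves, the derivative of the score of $u_l$ in direction $a$ is $Y_l$. The log probability of a path therefore has derivative $-\sum_l(Y_l-Y_{l-1})/T_l$.

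Put $V_l=\mathbb E(Y_L-Y_l)^2$ and $1/T_0=0$. Orthogonality of martingale increments and $V_L=0$ give
$$Q_J(a)=\sum_{l=1}^L\frac{V_{l-1}-V_l}{T_l}=\sum_{l=1}^L\Big(\frac1{T_l}-\frac1{T_{l-1}}\Big)V_{l-1}.$$
The coefficients are nonnegative because the temperatures decrease. Moreover,
$$V_l=\min_g\mathbb E_{\pi_J}\big(a(u_L)-g(u_l)\big)^2 .$$
By part 1, this minimum grows by a factor of at most $e^\epsilon$ when $J$ is replaced by $J'$. ∎

Part 1 proves **Proposition 1**. It also gives privacy under addition or removal of an example, the convention used in [1].

Write $P$, $P_{\rm pri}$ and $P_{\rm val}$ for averages over $\mathcal D$, $D_{\rm pri}$ and $D_{\rm val}$. Define the two generalization gaps
$$G_{\rm pri}=\mathbb E\,(P-P_{\rm pri})h_{\hat v},\qquad G_{\rm val}=\mathbb E\,(P-P_{\rm val})h_{\hat v}.$$

**Lemma 9 (Overfitting scales with weight).** *For $0<\lambda\le1$, we have $0\le G_{\rm val}\le e^{2\epsilon}\lambda\,G_{\rm pri}$.*

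*Proof.* Let $z_1$ and $z_2$ be the first examples of $D_{\rm pri}$ and $D_{\rm val}$, and let $z$ be a fresh example. Write
$$J=J_0+h(z_1)+\lambda h(z_2),\qquad a=h(z)-h(z_1),\qquad a'=h(z)-h(z_2).$$
By symmetry among the examples, $G_{\rm pri}=\mathbb E\langle\pi_J,a\rangle$ and $G_{\rm val}=\mathbb E\langle\pi_J,a'\rangle$.

Exchanging $z$ and $z_1$ sends $(J,a)$ to $(J+a,-a)$. Exchanging $z$ and $z_2$ sends $(J,a')$ to $(J+\lambda a',-a')$. Both exchanges preserve the joint law, so
$$2G_{\rm pri}=\mathbb E\langle\pi_J-\pi_{J+a},a\rangle=\mathbb E\int_0^1Q_{J+ta}(a)\,dt,$$
$$2G_{\rm val}=\mathbb E\langle\pi_J-\pi_{J+\lambda a'},a'\rangle=\mathbb E\int_0^\lambda Q_{J+ta'}(a')\,dt.$$

Each score vector in these integrals is $J_0$ plus a nonnegative combination of $h(z),h(z_1),h(z_2)$ of total weight $1+\lambda\le2$. The pairs $(J_0,a)$ and $(J_0,a')$ have the same law. With $q=\mathbb E\,Q_{J_0}(a)$, Lemma 8(3) gives $2G_{\rm pri}\ge e^{-\epsilon}q$ and $0\le2G_{\rm val}\le\lambda e^\epsilon q$. ∎

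## B. Proofs of the technical results

### B.1. Non-private facts

**Lemma 10.** *For $j\le n$ and integers $k\ge1$,*
$$\gamma(j)\le\mathfrak R_j\le2\sqrt{n/j}\;\mathfrak R_n,\qquad \mathfrak R_{kj}\le\mathfrak R_j,\qquad \mathbb E\sup_w(\mathcal R-\hat{\mathcal R})(w)\le2\sqrt2\,C\,\mathfrak R_n .$$
*Every learner with $n$ examples in total has worst-case expected excess risk at least $\frac3{64}\mathfrak R_n$.*

*Proof.* The bound $\gamma(j)\le\mathfrak R_j$ is immediate. The sequence $j\mathfrak R_j$ is subadditive, which gives $\mathfrak R_{kj}\le\mathfrak R_j$. It is nondecreasing by Jensen's inequality.

Repeat each of $j$ coordinates $q=\lfloor n/j\rfloor\ge n/(2j)$ times. A sum of $q$ signs is symmetric, and its mean absolute value is at least $\sqrt{q/2}$ by Khintchine's inequality. Jensen's inequality over these absolute values gives $n\mathfrak R_n\ge\sqrt{q/2}\,j\mathfrak R_j$, hence $\mathfrak R_j\le2\sqrt{n/j}\,\mathfrak R_n$.

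Maurer's inequality [21] states that, for functions $\phi_i$ that are 1-Lipschitz in $\|\cdot\|_2$,
$$\mathbb E\sup_w\sum_i\sigma_i\phi_i(f_w(x_i))\le\sqrt2\,\mathbb E\sup_w\sum_{i,c}\sigma_{ic}f_w(x_i,c).$$
With symmetrization and $\mathfrak R_{nC}\le\mathfrak R_n$, this gives the uniform deviation bound.

Finally, take any $64n$ coordinates and random signs, and let $\mathcal D$ be uniform over the losses $-\sigma_if_w(\omega_i)$. Unobserved indices contribute zero to $\mathbb E\sum_i\sigma_if_{\hat w}(\omega_i)$, and observed ones contribute at most $n\mathfrak R_n$. The worst-case excess risk is therefore at least $\mathfrak R_{64n}-\mathfrak R_n/64\ge\frac3{64}\mathfrak R_n$. ∎

Taking $j=1$ gives $\mathfrak R_n\ge1/(2\sqrt n)$.

### B.2. Proof of Theorem 2

Let $e_w(x)=\|g_{v(w)}(x)-f_w(x)\|_\infty$, so that $|h_{v(w)}(z)-\ell(w,z)|\le e_w(x)$.

**Lemma 11 (Clipping bias).** *If $m\le n$, then both $\mathbb E\sup_wPe_w$ and $\mathbb E\sup_wP_{\rm pri}e_w$ are at most $A:=144\,\xi$.*

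*Proof.* Let $u_0,\dots,u_L$ be the nodes containing $w$. Call $x$ *bad for $w$ at level $l$* if $\|f_w(x)-f_{w_{u_l}}(x)\|_\infty>6\tau_l$. Level 0 is never bad.

If levels $l-1$ and $l$ are not bad, their representatives differ at $x$ by at most $18\tau_l$. So no clipping occurs before the first bad level. If no level is bad, then $e_w(x)\le6\tau_L$. If the first bad level is $l$, then (1) gives $e_w(x)\le6\tau_{l-1}+36\tau_l=48\tau_l$. Thus
$$e_w(x)\le6\tau_L+48\sum_{l=1}^L\tau_l\,\mathbf 1[x\text{ is bad for }w\text{ at level }l].\tag{3}$$

Let $P'$ average over $m$ fresh inputs. Since $P_{\rm pri}$ is an average of empirical measures of size $m$, Jensen's inequality bounds both quantities in the lemma by $\mathbb E\sup_wP'e_w$.

Generate the public and fresh inputs by splitting $X_{2m}$ uniformly at random. Condition on $X_{2m}$, and fix a partition attaining $N=N_l(X_{2m})$. For parts $E,E'$, let $I(E,E')$ be the set of positions where the outputs of some $w\in E$ and $w'\in E'$ differ by more than $6\tau_l$. At these positions, the outputs of every pair in $E\times E'$ differ by more than $2\tau_l$.

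If $w\in E$ and $w_{u_l}\in E'$, then $I(E,E')$ contains every position that is bad for $w$ at level $l$, and it contains no public position. A fixed set of at least $r$ positions avoids the public half with probability at most $2^{-r}$. The largest number of bad fresh inputs, over all $w$, therefore has conditional mean at most
$$\sum_{r\ge1}\min(1,N^22^{-r})\le2\log_2N+2\le3(1+\log N).$$
By (3), $\mathbb E\sup_wP'e_w\le6\tau_L+\frac{144}m\sum_l\tau_lH_l\le144\,\xi$. ∎

*Proof of Theorem 2.* Minkowski's inequality gives $\mathbb EB^2\le m\xi\le\epsilon n\xi$. With $v^\circ=v(w^\circ)$, Lemma 8(2) then yields
$$\mathbb E\,J(\hat v)\le\mathbb E\,J(v^\circ)+nA.\tag{4}$$
Lemma 11 and the optimality of $w^\circ$ give
$$\mathbb E\,P_{\rm pri}h_{\hat v}\ge\mathbb E\,\hat{\mathcal R}(\hat w)-A\ge\mathbb E\,\hat{\mathcal R}(w^\circ)-A\ge\mathbb E\,P_{\rm pri}h_{v^\circ}-2A.\tag{5}$$
For $s=0$, (4) and the outer inequalities of (5) give $\mathbb E\,\hat{\mathcal R}(\hat w)\le\mathbb E\,\hat{\mathcal R}(w^\circ)+3A$, as claimed.

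Now let $s\ge1$, and put $\Lambda=3nA/(\lambda s)$. Subtract $n$ times (5) from (4). Since the tree and $v^\circ$ are independent of $D_{\rm val}$,
$$\mathbb E\,P_{\rm val}h_{\hat v}\le\mathbb E\,Ph_{v^\circ}+\Lambda\le\mathbb E\,\mathcal R(w^\circ)+A+\Lambda .$$
Let $\Gamma=\mathbb E\,Ph_{\hat v}-\mathbb E\,\mathcal R(w^\circ)$. The last display says that
$$\Gamma\le G_{\rm val}+A+\Lambda .$$
By (5), $G_{\rm pri}\le\Gamma+\mathrm{Gen}+A$. By Lemma 9, averaged over the tree, $G_{\rm val}\le8\lambda G_{\rm pri}$. Combining these,
$$(1-8\lambda)\Gamma\le8\lambda(\mathrm{Gen}+A)+A+\Lambda .$$
The right side is nonnegative and $8\lambda\le1/2$, so $\Gamma\le16\lambda\,\mathrm{Gen}+3A+2\Lambda$.

Replacing $Ph_{\hat v}$ by $\mathcal R(\hat w)$ costs one more $A$. Since $n/(\lambda s)\ge16$, we have $4A+2\Lambda\le900\,n\xi/(\lambda s)$. ∎

### B.3. Proof of Proposition 3

Fix $2m$ inputs and their $M=2mC$ coordinates. The function $\Psi(d)=d\log^2(e^2M/d)$ is increasing and at least 4 on $[1,M]$.

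**Lemma 12 (Splitting, after [18]).** *Let $G\subseteq\mathcal W$ satisfy $|f_w(\omega)-b_\omega|\le r$ for all $w\in G$ and all $M$ coordinates. Suppose that no more than $d$ coordinates are shattered with margin $0.4r$, where $1\le d\le M$. Then $G$ splits into at most $e^{1.5\Psi(d)}$ sets, each satisfying the same bound with radius $0.7r$ and new centers.*

*Proof.* Give $w$ the sign $+$ at $\omega$ if $f_w(\omega)\ge b_\omega+0.4r$, the sign $-$ if $f_w(\omega)\le b_\omega-0.4r$, and no sign otherwise.

For $G'\subseteq G$, let $\mathrm{sh}(G')$ count the sets of coordinates on which $G'$ realizes all sign patterns. Let $G'_\pm$ be the members of $G'$ with sign $\pm$ at a given $\omega$. Then
$$\mathrm{sh}(G')\ge\mathrm{sh}(G'_+)+\mathrm{sh}(G'_-).$$
Indeed, a set counted on the right omits $\omega$ and is counted on the left. If it is counted twice on the right, its union with $\{\omega\}$ is also counted on the left.

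To encode $w$, start with $G'=G$ and scan the coordinates. At each one, predict the sign whose subclass has the larger count, breaking ties toward $+$. If $w$ has the opposite sign, record that sign and restrict $G'$ to it. Otherwise record the prediction and leave $G'$ unchanged.

Each restriction at least halves $\mathrm{sh}(G')$, which stays positive because $w\in G'$. So there are at most $k=\lfloor\log_2\binom M{\le d}\rfloor$ restrictions, and their positions determine the record. We have $d\le k\le\min\{M,\,d\log_2(eM/d)\}$. The number of records is therefore at most
$$\binom M{\le k}\le(eM/d)^k\le e^{1.5\Psi(d)} .$$
A recorded sign is never opposite to the sign of $w$. It thus confines $f_w(\omega)$ to an interval of length $1.4r$. ∎

*Proof of Proposition 3.* Let $L\ge0$ be the largest integer with $\tau_L>2\gamma(m)$ and $\tau_L\ge1/m$, or $L=0$ if there is none. Then
$$\tau_L\le4\gamma(m)+2/m\le6\,\mathrm{Mem}(m).$$

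For $1\le i\le L$, let $d_i$ be the largest $d$ with $\gamma(d)\ge\tau_i/2$. Then $1\le d_i<m$. Two applications of Lemma 12 reduce the radius from $\tau_{i-1}$ to $0.98\,\tau_i$, and both use margins above $\tau_i/2$. Hence $H_l\le4\sum_{i\le l}\Psi(d_i)$, and
$$\sum_{l\le L}\sqrt{\tau_lH_l}\le2\sum_{i\le L}\sqrt{\Psi(d_i)}\sum_{l\ge i}\sqrt{\tau_l}\lesssim\sum_{i\le L}\sqrt{\tau_i\Psi(d_i)} .$$

Group the indices $i$ by the power of two $j$ with $j\le d_i<2j$. Within a group, $\tau_i\le2\gamma(j)$. Summing a geometric series, the group contributes
$$\lesssim\sqrt{\gamma(j)\Psi(2j)}\lesssim\log(eC)\,\sqrt{m\,\mathrm{Mem}(m)}\;\log^{-3/2}(em/j).$$
The last factor has a bounded sum over powers of two $j<m$. Squaring and dividing by $m$ completes the proof. ∎

### B.4. Proof of Proposition 5

If $\gamma(n)=0$, a zero loss proves the claim. Otherwise take $n$ coordinates shattered with margin $t>0$ around levels $b_i$, and put
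$$\alpha_i(w)=\operatorname{clip}_1\big((f_w(\omega_i)-b_i)/t\big).$$
Draw uniform signs $\sigma_i$. Let $\mathcal D$ pick a uniform index $i$ and present the ramp loss $t(1-\sigma_i\alpha_i(w))$. This loss is nonnegative and 1-Lipschitz in the output.

Let $p_0$ and $p_1$ be the probabilities that a given index occurs zero times and exactly once in $D_{\rm pri}$. Then $p_1\ge1/e$. The paragon has zero loss on the indices it sees and expected loss $t$ on the others. Its average risk is $tp_0$.

For the private learner, condition on the indices of all examples and on all signs except $\sigma_i$. Suppose $i$ is absent from the public data. If $i$ is also absent from $D_{\rm pri}$, the expected loss at $i$ is $t$. If it occurs once, the two values of $\sigma_i$ give neighboring datasets. Then (2) gives $\mathbb E\,\sigma_i\alpha_i(\hat w)\le1-\rho$, and the expected loss is at least $t\rho$.

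The learner's average risk is therefore at least
$$t\,(1-N_{\rm pub}/n)(p_0+\rho p_1)\ge tp_0+t\,(\rho/e-N_{\rm pub}/n).$$
Some $\sigma$ attains the average gap. Let $t\uparrow\gamma(n)$. ∎

### B.5. Proof of Theorem 4

**(a) implies (b).** We first show that $\mathrm{Mem}(m)=o(\mathfrak R_m)$. Given $\beta>0$, Lemma 10 and (a) give a $j_0$ such that
$$\gamma(j)\le2\beta\sqrt{m/j}\;\mathfrak R_m\qquad\text{for }j_0\le j\le m .$$
The function $\sqrt u\,\log^5(e/u)$ is bounded on $(0,1]$, so these $j$ contribute $O(\beta\,\mathfrak R_m)$. The remaining $j$ contribute $O(j_0\log^5(em)/m)$, which is $o(\mathfrak R_m)$.

Now fix $\eta\in(0,1/16]$. Run TreeMix with $\epsilon=\lambda=\eta$, $m=s=\lfloor\eta n\rfloor$, and the depth from Proposition 3. For fixed $\eta$ we have $\mathfrak R_m=O(\mathfrak R_n)$ and $n/(\lambda s)=O(1)$. Theorem 2, Proposition 3 and Lemma 10 give
$$\limsup_n\ \mathrm{Gap}_n/\mathfrak R_n\le32\sqrt2\,C\eta .$$
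Letting $\eta=\eta_n$ tend to zero sufficiently slowly proves (b).

The implications from (b) to (c) and from (c) to (d) are immediate. Proposition 5 shows that (c) implies (a).

**(d) implies (a) for convex models.** Suppose $\gamma(j)>c_0\mathfrak R_j$ for some $c_0>0$ and infinitely many $j$. For such a $j\ge2$, take $j$ coordinates shattered with margin $t=c_0\mathfrak R_j$. Put $n=Kj$, where the integer $K\ge2$ will be fixed below.

The convex hull of the shattering vectors contains the cube $b+[-t,t]^j$, as one sees by comparing support functions. So the model realizes every point of this cube.

Define $\alpha_i$ as in B.4, and let $\chi_i(w)=(|f_w(\omega_i)-b_i|-t)_+$. For $\sigma=\pm1$,
$$|f_w(\omega_i)-b_i-t\sigma|=t(1-\sigma\alpha_i(w))+\chi_i(w).$$
Draw $\theta_1,\dots,\theta_j$ independently and uniformly from $[-1,1]$. Let $\mathcal D$ pick a uniform index $i$ and a sign $\sigma$ of mean $\theta_i$, and present this absolute loss. Then
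$$\mathrm{Gap}_n\ge\frac tj\sum_i\mathbb E\,\theta_i\big(\alpha_i(w^\circ)-\alpha_i(\hat w)\big)-\frac1j\,\mathbb E\sum_i\chi_i(w^\circ).\tag{6}$$

*The first sum.* Condition on the indices of all examples. If $i$ occurs in the public data, its term is at least $-2$. Otherwise, suppose it occurs $k$ times in $D_{\rm pri}$, with $k_+$ positive signs. Then $k_+$ is uniform on $\{0,\dots,k\}$, and the posterior mean of $\theta_i$ is
$$\bar\theta=\frac{2k_+-k}{k+2}.$$

Since the model contains the cube, the paragon minimizes the loss at each index separately. Hence $\bar\theta\,\alpha_i(w^\circ)=|\bar\theta|$, and $\chi_i(w^\circ)=0$ at every index seen in $D_{\rm pri}$. The term for $i$ therefore equals $\mathbb E[\,|\bar\theta|-\bar\theta\,\alpha_i(\hat w)]$, whose integrand is nonnegative.

For odd $k$, the datasets conditioned on $k_+=(k+1)/2$ and on $k_+=(k-1)/2$ can be coupled as neighbors, by flipping a random positive sign. By (2), these two events together contribute at least $2\rho/((k+1)(k+2))$.

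The count $k$ is odd with probability at least $(1-e^{-2})/2$, and it exceeds $4K$ with probability at most $1/4$. So with probability at least $1/6$, it is odd and $(k+1)(k+2)\le30K^2$. Each term of the first sum in (6) is thus at least
$$\frac{\rho}{90K^2}-\frac{3N_{\rm pub}}j .$$

*The second sum.* Let $U$ be the set of indices absent from $D_{\rm pri}$. Then $\mathbb E|U|\le je^{-K}$ and $\Pr(|U|>j/2)\le2^{j-n}$.

Given $|U|=u$ with $1\le u\le j/2$, pair $U$ at random with a uniformly chosen disjoint set $U'$ of the same size. Since $\chi_i(w^\circ)$ vanishes outside $U$,
$$\sum_i\chi_i(w^\circ)\le\sup_w\Big(\sum_{i\in U}\chi_i(w)-\sum_{i\in U'}\chi_i(w)\Big).$$
Swapping within pairs preserves the law of $(U,U')$. By scalar contraction and Lemma 10, the right side has mean at most $2u\mathfrak R_u\le4\sqrt{uj}\,\mathfrak R_j$. Using $\chi_i\le2$ when $|U|>j/2$, the subtracted term in (6) is at most $4e^{-K/2}\mathfrak R_j+2^{1+j-n}$.

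*Conclusion.* Fix $K$ so that $c_0\rho/(90K^2)>4e^{-K/2}$. We have $N_{\rm pub}/j\to0$ and $2^{1+j-n}=o(\mathfrak R_j)$. So for some $c_1>0$ and infinitely many $n$,
$$\mathrm{Gap}_n\ge c_1\mathfrak R_j\ge c_1\mathfrak R_n .$$
This contradicts (d). ∎

### B.6. Proofs of the corollaries

*Proof of Corollary 6.* The model is convex, and $1/(2\sqrt n)\le\mathfrak R_n\le\sqrt{C/n}$. It remains to show that $\sqrt n\,\gamma(n)\to0$ exactly when $\mathcal X$ is totally bounded.

Suppose $\mathcal X$ is totally bounded, and fix $\kappa>0$. All of $\mathcal X$ lies within $\kappa$ of a subspace $E$ of some finite dimension $r$. Among $n$ coordinates shattered with margin $t$, some $j\ge n/C$ share a class. Comparing the weights for opposite sign patterns gives
$$t\|\theta\|_1\le\Big\|\sum_{i\le j}\theta_ix_i\Big\|\qquad\text{for all }\theta\in\mathbb R^j .$$

Let $\Pi$ be the orthogonal projection onto $\{\theta:\sum_i\theta_ix_i\perp E\}$, and take $\theta=\Pi\sigma$ for random signs $\sigma$. Then
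$$\mathbb E\|\theta\|_1\ge\mathbb E\langle\sigma,\Pi\sigma\rangle\ge j-r .$$
Only the components of the $x_i$ orthogonal to $E$ contribute to $\sum_i\theta_ix_i$, so its mean squared norm is at most $j\kappa^2$. Hence $t(j-r)\le\kappa\sqrt j$, and $\limsup_n\sqrt n\,\gamma(n)\le\kappa\sqrt C$. Let $\kappa\to0$.

Conversely, take a sequence in $\mathcal X$ with pairwise distances at least $\kappa$. Pass to a subsequence converging weakly to some $x$, and let $y_i$ be the component of $x_i$ orthogonal to $x$. Then $x_i-y_i\to x$ in norm. So $y_i\to0$ weakly, and $\|y_i\|\ge\kappa/3$ for all large $i$.

For each $j$ we can therefore select $j$ nearly orthogonal $y_i$ whose Gram matrix is at least $(\kappa^2/16)I$. The Gram matrix of the corresponding $x_i$ is no smaller. Every system $\langle w,x_i\rangle=\sigma_i\kappa/(4\sqrt j)$ then has a solution of norm at most 1. Thus $\gamma(j)\ge\kappa/(4\sqrt j)$. ∎

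*Proof of Corollary 7.* The upper bound combines the case $s=0$ of Theorem 2 with Proposition 3 and the uniform deviation bound in Lemma 10.

For the lower bound, use the ramp losses of B.4 on $j\le K$ coordinates shattered with margin $t$. Give each index mass $q=1/(4K)$, and put the remaining mass on a zero loss. The optimal risk is zero.

Flipping $\sigma_i$ changes $qN_{\rm pub}$ public entries and $qn$ private entries on average. By (2), it moves the output law by at most $qK=1/4$ in total variation. The expected loss at each index is therefore at least $3t/4$, and the expected excess risk is at least $3tj/(16K)$. Let $t\uparrow\gamma(j)$. ∎
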